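# Complexity and Computability of Optimizers for a Membrane Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bit complexity of optimizing the energy of a composite membrane over a rearrangement class. For one smooth, positive, polynomial-time load on the unit disc, computing the largest energy is NEXP-complete when the materials, exponentially many in number, are listed by a circuit. This excludes polynomial-time algorithms unconditionally. For two materials and another smooth computable load on the disc, no maximizer is computable. In contrast, for polynomial-time data on smooth domains, the least energy and the relaxed minimizer can be computed in polynomial space, with any number of materials and no hypothesis on the free boundary. Computing the least energy is PSPACE-complete already for two materials and a suitable smooth load on the disc. Completeness refers to polynomial-time Turing reductions.

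**Key Words:** Rearrangements of functions, Shape optimization, Computable analysis, Computational complexity.

**Mathematics Subject Classification:** 49Q10, 68Q17, 03D78, 35J25.

## 1 Introduction

Let $D\subset\mathbb R^N$ be a bounded smooth domain. A clamped membrane with material coefficient $0\le g\le 1$, under a load $f\ge0$, has the displacement $u_g$ given by
$$-\Delta u+gu=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D .$$
Its energy is
$$\Phi(g)=\int_D fu_g=\max_{u\in H^1_0(D)}\int_D\big(2fu-|\nabla u|^2-gu^2\big).\tag{1.1}$$
The available materials are recorded by a function $g_0$. The possible designs form the class $\mathcal R$ of rearrangements of $g_0$, whose weak closure in $L^2$ is denoted by $\overline{\mathcal R}$. The strongest and the weakest membranes correspond to the problems
$$\inf_{g\in\mathcal R}\Phi(g)\qquad\text{and}\qquad\sup_{g\in\mathcal R}\Phi(g).\tag{1.2}$$

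Emamizadeh, Farjudian, Liu and Marras [6] proved that the first problem has a unique solution under the assumption

> **A1:** the solution $v_f\in H^1_0(D)$ of $-\Delta v_f=f$ satisfies $v_f\le f$.

They also proved stability results, intended as groundwork for a computable analysis of rearrangement optimization, and they identified symmetry breaking as an obstacle to such results. The questions behind this programme are whether the optimizers can be computed, and at what cost. We address them for both problems in (1.2).

### 1.1 Approach and contributions

Cost is measured in terms of the number of requested digits and the size of a circuit that lists the materials. We prove the following.

1. For a fixed smooth polynomial-time load on the disc, computing the supremum is NEXP-complete (Theorem 3.2). The hard inputs have exponentially many materials. The same proof gives NEXP-hardness for maximizing the kinetic energy of a vortex over a fixed topography (Corollary 3.3).
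2. There is a smooth computable load on the disc for which no maximizer of a two-material problem is computable (Theorem 3.5).
3. For all polynomial-time data, the infimum and the minimizer over $\overline{\mathcal R}$ are computable in polynomial space (Theorem 4.1).
4. For two materials and a fixed smooth polynomial-time load on the disc satisfying A1, computing the infimum is PSPACE-complete (Theorem 4.3).

The loads in the first two items are positive but are not required to satisfy A1, which is not needed for the existence of maximizers.

For item 1, the load traps each pair of consecutive materials in two small discs, where the pair behaves as a dipole with two orientations. In the plane the interaction is logarithmic, so distance alone does not remove unwanted couplings. We cancel them by arranging the dipoles in alternating chains that cross along lines of symmetry. For item 4, the same logarithmic kernel turns a Cantor-like family of segments into a tree of resistors and diodes.

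### 1.2 Related work

Maximization over rearrangement classes was developed by Burton [4], and the two-material minimization problem goes back to Henrot and Maillot [9]. Convergence of thresholding schemes for related problems is studied in [5]. Farjudian [7] proved computability of optimizers of *linear* functionals whose reference function has no flat zones. Kawamura and Ziegler [14] list a complexity-theoretic foundation for shape optimization among the goals of their field.

Poisson's equation is known to be complete for #P [13]. Ordinary differential equations with Lipschitz or $C^1$ right-hand sides can be PSPACE-complete [11, 12]. Among finite problems, the closest to ours are the NP-hardness results for spin glasses [2], for bilinear forms on sign vectors [1], and for repulsive charges on prescribed sites [18].

Several tools are borrowed. Adding rescaled instances with small weights is standard in real complexity theory [15], and so is the use of spin chains as wires in discrete reductions. Theorem 3.5 realizes Specker's non-computable maximum points [22] within the membrane problem. The Boolean encodings in Theorem 4.1 come from [10, 16, 20], and its $L^1$ estimate follows the method of [3].

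### 1.3 Structure of the paper

- Section 2 fixes the model of computation and collects basic facts.
- Section 3 treats maximization.
- Section 4 treats minimization.
- Sections 5 and 6 prove two finite-dimensional lemmas used in the hardness proofs.
- Section 7 records the limits of the results.

## 2 Preliminaries

**Definition 2.1.** A function on a compact set is *polynomial-time* if both of the following hold.

- Its value at a dyadic point can be found within $2^{-k}$ in time polynomial in $k$ and the length of the point.
- For some polynomial $p$, points at distance at most $2^{-p(k)}$ have values differing by at most $2^{-k}$.

It is *computable* if this holds with no time bound and with a computable $p$. We call $(D,f)$ *polynomial-time data* if $D$ is bounded and smooth, $0\le f\not\equiv0$, and both $f$ and $\operatorname{dist}(\cdot,\mathbb R^N\setminus D)$ are polynomial-time.

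**Definition 2.2.** A *stock* is a Boolean circuit that assigns a dyadic number in $[0,1]$ to each of $2^l$ indices. It represents a function $g_0$ taking these values on $2^l$ parts of $D$ of equal measure. For fixed $D$ and $f$, the problem $\mathrm{MAX}(f)$ asks for $\sup_{\mathcal R}\Phi$ within $2^{-k}$, given a stock and $k$ in unary. The problem $\mathrm{MIN}(f)$ asks for the infimum.

Such a problem is *hard* for a complexity class if every language in the class can be decided in polynomial time using any correct solver as an oracle. It is *complete* if it can also be solved in polynomial time with an oracle from the class. Recall that NEXP is nondeterministic time $2^{n^{O(1)}}$, EXP is its deterministic counterpart, and PSPACE is polynomial space.

**Lemma 2.1.**

1. *Truth of quantified Boolean formulas is PSPACE-complete. Satisfiability of a 3-CNF formula, given by a circuit that maps the index of a clause to its literals, is NEXP-complete.*
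2. *The size of a maximum matching in a bipartite graph can be computed in polylogarithmic space.*
3. *For every rational $\epsilon>0$, some computable sequence of rational open intervals, of total length less than $\epsilon$, covers all computable reals.*

*Proof.* For (1) see [19, Chapters 19–20], and for (3) see [17]. By [8], bipartite perfect matching has uniform circuits of quasi-polynomial size and polylogarithmic depth. These can be evaluated depth first in polylogarithmic space. Adding dummy vertices gives (2). ∎

The following facts are proved in [6, Section 3] without using A1. The supremum in (1.2) is attained. The functional $\Phi$ has a unique minimizer $\hat g$ on $\overline{\mathcal R}$, with $\Phi(\hat g)=\inf_{\mathcal R}\Phi$. Writing $\hat u=u_{\hat g}$, this minimizer maximizes $\int g\hat u^2$ over $\overline{\mathcal R}$. Under A1, it belongs to $\mathcal R$.

Put $R_g=(-\Delta+g)^{-1}$ and $G=R_0$. Then $0\le R_g\le G$, both as kernels and as quadratic forms. Since $u_{g'}=u_g-R_{g'}((g'-g)u_g)$,
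$$\Phi(g')-\Phi(g)=-\int(g'-g)u_gu_{g'}=-\int(g'-g)u_g^2+\big\langle (g'-g)u_g,\,R_{g'}((g'-g)u_g)\big\rangle .\tag{2.1}$$
On the unit disc, in complex notation,
$$2\pi G(x,y)=\log\frac{|1-x\bar y|}{|x-y|},\qquad \|G\phi\|_\infty\le\tfrac14\|\phi\|_\infty .\tag{2.2}$$

**Remark 2.1.** Suppose that $q_n$ are smooth functions with $\|q_n\|_{C^k}\le C_k2^{-n}$ for every $k$. Suppose also that their derivatives of order at most two can be evaluated in time polynomial in $n$ and the precision. Then $q=\sum_{n\ge n_0}q_n$ is smooth, its derivatives of order at most two are polynomial-time, and it is small in $C^2$ for large $n_0$.

Both upper bounds use the same discretization. Let $J_+(u)$ and $J_-(u)$ be the maximum and the minimum of $\int gu^2$ over $\overline{\mathcal R}$. For $u\ge0$, the Hardy–Littlewood inequality gives
$$J_+(u)=\int_0^\infty 2t\,\mu(|\{u>t\}|)\,dt,\qquad \mu(s)=\min_{0\le c\le1}\Big\{cs+\int(g_0-c)_+\Big\}.\tag{2.3}$$
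The function $\mu$ is concave, non-decreasing, and computable from the stock in polynomial space. Formula (2.3) for $1-g_0$ gives $\int u^2-J_-(u)$. Set
$$\mathcal I_\pm(u)=\int|\nabla u|^2-2\int fu+J_\pm(u).$$
By (1.1) and the facts above, $\min\mathcal I_-=-\sup_{\mathcal R}\Phi$ and $\min\mathcal I_+=-\inf_{\mathcal R}\Phi$. Both minima are attained at functions of the form $u_g$, and
$$\mathcal I_+(u)\ge\min\mathcal I_++\|\nabla(u-\hat u)\|_2^2 .\tag{2.4}$$

For a dyadic mesh size $\eta$, choose $X\subset\eta\mathbb Z^N\cap D$ containing all nodes at distance at least $(N+2)\eta$ from $\partial D$, and none at distance less than $(N+1)\eta$. A *grid function* vanishes off $X$ and takes values in $\eta^2\mathbb Z\cap[0,C_0]$, where $C_0\ge\|v_f\|_\infty$ is a fixed integer. Let $\tilde u$ be its piecewise linear interpolant on the standard triangulation, and $\bar u$ its extension by constants on the cubes centred at the nodes. Define
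$$\mathcal I^\eta_\pm(u)=\eta^{N-2}\sum_{\text{lattice edges }ij}(u_i-u_j)^2-2\int f\bar u+J_\pm(\bar u).$$

**Lemma 2.2.** *For bounded $f$, and with $C$ independent of the stock, $|\min\mathcal I^\eta_\pm-\min\mathcal I_\pm|\le C\eta^{1/2}$. If $\mathcal I_+^\eta(u)\le\min\mathcal I_+^\eta+2\eta$, then $\|\tilde u-\hat u\|_2\le C\eta^{1/4}$.*

*Proof.* The first term of $\mathcal I^\eta_\pm$ equals $\int|\nabla\tilde u|^2$, and it is bounded on near-minimizers. Since $|J_\pm(u)-J_\pm(u')|\le\|u^2-u'^2\|_1$,
$$|\mathcal I^\eta_\pm(u)-\mathcal I_\pm(\tilde u)|\le C\|\tilde u-\bar u\|_2\le C\eta\|\nabla\tilde u\|_2 .$$
The functions $u_g$ are uniformly bounded in $C^{1,1/2}(\overline D)$. Round the nodal values of one of them to obtain a grid function. The gradient error is $O(\eta^{1/2})$, except on a boundary strip of volume $O(\eta)$, where it is bounded. This proves the first claim, and (2.4) gives the second. ∎

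## 3 The maximization problem

In this section $D$ is the unit disc. With $s=|x|^2$, let
$$v_*=1\ \text{ for }s\le\tfrac12,\qquad v_*=1-\exp\Big(2-\frac1{s-1/2}\Big)\ \text{ for }\tfrac12<s\le1 .$$
This function is smooth, concave and non-increasing in $s$, and it vanishes on $\partial D$. As $\Delta=4\partial_s s\partial_s$ on radial functions, $-\Delta v_*+\frac12v_*>0$ on $\overline D$.

### 3.1 Intractability

A *dipole* $e$ is a pair of points $p_e^\pm\in\mathbb R^2$, called its poles. Two dipoles interact through
$$c(e,e')=\log\frac{|p_e^+-p_{e'}^-|\,|p_e^--p_{e'}^+|}{|p_e^+-p_{e'}^+|\,|p_e^--p_{e'}^-|}.$$
Let $K=2^n$, $M=K^7$ and $\delta=2^{-n^2}$. The *array of order $n$* consists of the following dipoles, where $1\le i,j\le K$ and $t$ runs over the integers in $[0,(K+1)M]$:

- *row $i$*, with poles $(t\pm(\frac12-\delta),\,iM)$;
- *column $j$*, with poles $(jM,\,t\pm(\frac12-\delta))$;
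- the *links* $(i,j,\varsigma)$, $\varsigma=\pm1$, with poles $(jM,iM)\pm(\frac12,\frac\varsigma2)$.

A matrix $A\in\{0,\pm1\}^{K\times K}$ determines amplitudes $a_e$. These equal $1$ on rows and $K^{-1}$ on columns. The link $(i,j,\varsigma)$ has amplitude $K^{-2}$ if $A_{ij}=\varsigma$, and $0$ otherwise. For signs $\sigma_e=\pm1$, put
$$H_A(\sigma)=\sum_{\{e,e'\},\ e\ne e'}a_ea_{e'}\sigma_e\sigma_{e'}\,c(e,e').$$
Let $\#A$ be the number of non-zero entries of $A$, and let $\|A\|=\max_{x_i,y_j=\pm1}\sum A_{ij}x_iy_j$.

**Lemma 3.1.** *For large $n$ there are numbers $H_n$ and $\lambda_n\ge\frac12$ such that, uniformly in $A$,*
$$\max_\sigma H_A=H_n+\lambda_nK^{-2}\#A+\lambda_nK^{-3}\|A\|+O(K^{-4}).$$

The proof is given in Section 5. We can now prove our main result.

**Theorem 3.2.** *For all polynomial-time data, $\mathrm{MAX}(f)$ is solvable in polynomial time with a NEXP oracle. On the unit disc there is a positive polynomial-time load $f\in C^\infty(\overline D)$ for which $\mathrm{MAX}(f)$ is NEXP-complete. For this load there is $\theta>0$ such that no algorithm solves all inputs of length $l$ in time $O(2^{l^\theta})$.*

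*Proof.* A nondeterministic machine can guess a grid function and evaluate $\mathcal I^\eta_-$ in exponential time. Lemma 2.2 and binary search give the first assertion. The last assertion follows from hardness and the time hierarchy theorem. It remains to prove hardness.

*Step 1: the load.* Let $r=r_n=2^{-n^4}$, $\kappa=\kappa_n=2^{-n^6}$ and $B_n=\{|x|<r_n\}$. Scale the array by $\ell=\delta r$, so that it lies in $B_n$. About each pole place a disc of radius $\delta^3r$, called a *site*. Surround it by a concentric *collar* of the same area $m=\pi\delta^6r^2$. These sets are disjoint.

Number the dipoles $e=1,\dots,P$ lexicographically. Define $\bar h=0$ outside $B_n$, and
$$\bar h=\begin{cases}4(P+1+e)&\text{on the two sites of }e,\\ 4(P+1-e)&\text{on their collars},\\ 4(P+1)&\text{elsewhere in }B_n.\end{cases}$$
On each site together with its collar, $\bar h-4(P+1)$ is radial and has mean zero. Its potential therefore vanishes outside the collar. Thus $G\bar h$ is, at each point, a sum of at most two elementary radial functions.

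Put $\Theta=8P+8=2^{O(n)}$ and $\omega=n^4r^2$. By (2.2), $G\chi_E\le\omega$ whenever $|E|\le|B_n|$. Let
$$w=4\omega\Theta\,\bar h-2\chi_{B_n}G\bar h,\qquad\text{so that}\quad 0\le w\le W_n:=4\omega\Theta^2 .$$
Using cut-offs of width $r_{n+1}$, make $w$ vanish near the circles where $\bar h$ jumps, and raise it to $W_n$ on $B_{n+1}$. This gives a smooth function $0\le w_n\le W_n$, supported in $B_n$, with
$$\|w_n-w\|_1\le CW_nr_nr_{n+1},\qquad \|w_n\|_{C^k}\le C_kr_{n+1}^{-k}.$$
To evaluate $w_n$, one only has to locate the nearest pole. Remark 2.1 therefore applies to $q=\sum_{n\ge n_0}\kappa_n(W_n-w_n)$. We set
$$v=v_*\sqrt{1-q},\qquad f=-\Delta v+v .$$
For large $n_0$, this load is smooth, positive and polynomial-time, and $v$ is the displacement for $g\equiv1$. The terms of $q$ are non-negative, and those of index less than $n$ vanish on $B_n$. Hence
$$v^2\le1-\kappa W_n+\kappa w_n\ \text{ in }D,\quad\text{with equality up to }O(\kappa_{n+1})\text{ in }B_n.\tag{3.1}$$

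*Step 2: the stock.* Let $h_A=\bar h\pm a_e$ on the site of $p_e^\pm$, and $h_A=\bar h$ elsewhere. Take $g_0=1-\kappa h_A$. All areas involved are multiples of $m$, and $m/|D|$ is a power of $2$. So if a circuit gives the entries of $A$, a stock for $g_0$ can be written down in polynomial time.

Call a quantity *negligible* if it is $O(m^2K^{-4})$. This includes $2^{O(n)}$ times any of $r^42^{-n^3}$, $2^{-n^5}$ and $m^2\delta$. Let $h$ be a rearrangement of $h_A$. We have $\int h=\int\bar h$ and $\|R_{1-\kappa h}-R_1\|_{L^2\to L^2}\le\kappa\Theta$. By (2.1) and (3.1),
$$\Phi(1-\kappa h)\le C_n+\kappa^2\big(F(h)+\text{negligible}\big),\qquad F(h)=\int hw+\langle hv,R_1(hv)\rangle .\tag{3.2}$$
Here $C_n$ is independent of $A$ and $h$, and equality holds if $h$ is supported in $B_n$.

Let $[h]$ be the multiple of $4$ nearest to $h$. Call $h$ *sorted* if $[h]=\bar h$. For any $h$, the functions $[h]$ and $\bar h$ are equimeasurable on $Z=\{[h]\ne\bar h\}$. Rearranging $h$ within $Z$ therefore produces a sorted $h'$. On $Z$ we have $|h-\bar h|\ge3$ and $|h'-\bar h|\le1$. Since $\|h\|_2=\|h'\|_2$,
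$$\int(h'-h)\bar h=\tfrac12\int_Z\big((h-\bar h)^2-(h'-\bar h)^2\big)\ge\|h-h'\|_1 .$$
Both $2G\bar h$ and $R_1((h+h')v)$ lie between $0$ and $2\omega\Theta$. It follows that $F(h')\ge F(h)$, so it suffices to maximize over sorted functions.

*Step 3: passage to dipoles.* Write a sorted function as $h=\bar h+\xi$. Then $\xi$ vanishes off the sites. On the union of the two sites of $e$, it takes the values $\pm a_e$ on sets of equal area. In particular $\int\xi=\int\xi\bar h=0$.

We have $R_1=G-GR_1$ and $\|\nabla GR_1\phi\|_\infty\le C\|R_1\phi\|_3\le C\|\phi\|_1$. Hence $|\langle\xi,GR_1\phi\rangle|\le Cr\|\xi\|_1\|\phi\|_1$. Also $v=1+O(\kappa)$ on $B_n$. Up to negligible errors, the terms of $F$ that are linear in $\xi$ therefore cancel, and (2.2) gives
$$F(h)=C_n'+\frac1{2\pi}\iint\xi(x)\xi(y)\log\frac{\ell}{|x-y|}\,dx\,dy+\text{negligible}.$$

The integrals of $\xi$ over the two sites of $e$ are $\pm ma_e\sigma_e$, for some $\sigma_e\in[-1,1]$. Between different sites, the kernel differs by $O(\delta)$ from its value at their centres. So pairs of different dipoles contribute $2m^2H_A(\sigma)$ to the double integral, up to a negligible error.

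On a single site, the kernel is $\log(1/(2\delta^2))$ plus a non-negative kernel. The contribution of $e$ with itself is therefore at most
$$m^2a_e^2\Big(2\sigma_e^2\log\frac{|p_e^+-p_e^-|}{2\delta^2}+c_0+O(\delta)\Big),$$
where $c_0$ is an absolute constant and the poles are those of the unscaled array. Equality holds if $\sigma_e=\pm1$, and this is also where the bound is largest. Since $H_A$ is affine in each $\sigma_e$, its maximum over the cube is attained at a sign vector. Lemma 3.1 now yields
$$\sup_{\mathcal R}\Phi=C(n,\#A)+\frac{\kappa^2m^2}{\pi}\Big(\lambda_nK^{-3}\|A\|+O(K^{-4})\Big).\tag{3.3}$$

*Step 4: the reduction.* Take a 3-CNF formula given by a circuit. By the usual introduction of auxiliary variables, we may assume that each clause has three distinct variables. Assign a row of $A$ to each variable, and one more row to a reference sign $x_0$.

For a clause with literals $a,b,c\in\{\pm1\}$, put $d=x_0$. Use nine columns whose linear forms $\sum_iA_{ij}x_i$ are the six pairwise differences of $a,b,c,d$, together with
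$$a+b-c-d,\qquad a-b+c-d,\qquad a-b-c+d .$$
Their absolute values add up to $0$ if the four signs agree, and to $12$ otherwise. Unused rows and columns are zero, and $n$ is linear in the size of the circuit.

Changing all signs, we may assume $x_0=-1$. So $\|A\|$ is $12$ times the largest number of simultaneously satisfied clauses, while $\#A$ is $24$ times the number of clauses.

Compare (3.3) with its value for a trivially satisfiable formula with the same number of clauses. The difference is $O(\kappa^2m^2K^{-4})$ if our formula is satisfiable, and at least $\kappa^2m^2K^{-3}$ otherwise. Two queries with $O(n^6)$ digits distinguish these cases. ∎

**Corollary 3.3.** *On the unit disc there is a smooth polynomial-time function $b$ for which computing $\sup_{g\in\mathcal R}\langle g+b,G(g+b)\rangle$ from the stock is NEXP-hard.*

This functional is twice the kinetic energy of a flow with potential vorticity $g$, where $b$ accounts for topography.

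*Proof.* Take $b=-\frac12\Delta(v^2)$ and $g_0=\kappa h_A$. At $g=\kappa h$, the functional is a constant plus $\kappa\int hv^2+\kappa^2\langle h,Gh\rangle$. Thus (3.2) holds with $F(h)=\int hw+\langle h,Gh\rangle$, and the rest of the proof applies. ∎

### 3.2 Non-computable maximizers

For two materials, the design itself may be out of reach. We continue to write $s=|x|^2$.

**Lemma 3.4.** *Let $\xi$ have mean zero, satisfy $|\xi|\le1$, and be supported in $\{\epsilon\le s\le4\epsilon\}\subset D$. For $t\in[\epsilon,4\epsilon]$, we have $\langle\xi,G\xi\rangle\le C\int|\xi|\,|s-t|\,dx$, with an absolute constant $C$.*

*Proof.* It suffices to show that $(\int\xi\phi)^2\le C\int|\nabla\phi|^2\int|\xi||s-t|$ on the annulus. By scaling, take $\epsilon=1$, and subtract the mean of $\phi$. On each ray, $(\int|\xi|\,ds)^2\le4\int|\xi||s-t|\,ds$. The one-dimensional Sobolev inequality and the Poincaré inequality give $\int_0^{2\pi}\sup_s\phi^2\,d\vartheta\le C\int|\nabla\phi|^2$. Now apply Cauchy–Schwarz in the angle $\vartheta$. ∎

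**Theorem 3.5.** *There are a positive, radial, computable load $f\in C^\infty(\overline D)$ on the unit disc and a dyadic $\kappa\in(0,\frac12)$ with the following property. If $g$ maximizes $\Phi$ among the designs $\frac12+\kappa\chi_E$ with $|E|=3\pi/4$, then $\int g|x|^2dx$ is not a computable real. In particular, no algorithm approximates a maximizer in $L^1$ to arbitrary prescribed accuracy.*

*Proof.* We choose, in this order, a large integer $L\ge64$, a small dyadic $\epsilon<1/128$, and a small $\kappa$. Let
$$S_1=[\epsilon,4\epsilon],\qquad S_2=[\tfrac18,\tfrac12],\qquad E_t=\{s<t\}\cup\{s>t+\tfrac14\}.$$
Put $g_t=\frac12+\kappa\chi_{E_t}$ and $u_t=u_{g_t}$. The load will be $f=-\Delta v+\frac12v$, for a radial function $0\le v\le2$ vanishing on $\partial D$. Then $u_t=v-\kappa y_t$, where $y_t=R_{g_t}(\chi_{E_t}v)$. We have $0\le y_t\le\frac12$ and $|\Delta y_t|\le2$, so $|\partial_sy_t|\le\frac12$.

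*Step 1: the radial family.* Put $a(t)=y_t(t)$ and $b(t)=y_t(t+\frac14)$. By the product formula for the radial Green function, each of these has the form
$$p_1(t,\kappa)\int_0^t\phi_1v\,ds+p_2(t,\kappa)\int_{t+1/4}^1\phi_2v\,ds.\tag{3.4}$$
Here $\phi_1,\phi_2$ solve $\Delta\phi=(\frac12+\kappa)\phi$, with $\phi_1$ regular at the origin and $\phi_2=0$ on $\partial D$. The coefficients are explicit in Bessel functions. They are smooth, with computable derivatives, for $0<t<\frac14$ and $\kappa$ near $0$.

Let $a_0,b_0$ be these functions for $\kappa=0$ and $v=v_*$. If $\Gamma$ is the radial Green function of $-\Delta+\frac12$ with respect to $ds$, then
$$(a_0-b_0)'=\Gamma(t,t)-2\Gamma(t,t+\tfrac14)+\Gamma(t+\tfrac14,t+\tfrac14)+O(1).$$
As $t\to0$, the first term tends to $+\infty$ and the others stay bounded. Choose $\epsilon$ so that $(a_0-b_0)'\ge3L$ on $S_1$.

*Step 2: the load.* Take the intervals from Lemma 2.1(3). Add smooth bumps that are positive exactly on these intervals, with rapidly decreasing weights. Then add a smooth convex function that vanishes exactly on $[2\epsilon,3\epsilon]$. This gives a smooth $\psi\ge0$, with computable derivatives, such that
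$$\psi''\ge-1,\qquad\psi'(\epsilon)\le-L,\qquad\psi'(4\epsilon)\ge L .$$
Its zero set is non-empty and contains no computable number.

Choose a smooth function $w_0$, with computable derivatives, equal to $\psi'-Ls$ on $S_1$ and to $-L(s-\frac14)$ on $S_2$. We also require $w_0\ge L/8$ on $[4\epsilon,\frac18]$, and $w_0\le-L/8$ on $[0,\epsilon]\cup[\frac12,1]$. Let $\zeta$ be a standard cut-off supported in $[\epsilon/2,8\epsilon]$ and equal to $1$ on $S_1$. Set $v=v_*(1+\kappa(w_0+z))$, where $z$ solves
$$z=\zeta\Big[a+Lt-\psi'+\kappa^{-1}\Big(\sqrt{(1-\kappa(Lt+b))^2+2\kappa\psi'}-1\Big)\Big].\tag{3.5}$$

The bracket is smooth in $(t,a,b,\kappa)$ and equals $a-b$ at $\kappa=0$. It depends on $z$ only through $v$, and $|a_0-b_0|\le\frac14$. For small $\kappa$, the right side of (3.5) is thus a contraction of the ball $\|z\|_\infty\le1$ of continuous functions. Its fixed point is computable by iteration.

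By (3.4), $a$ and $b$ have one more derivative than $v$. Differentiating (3.5) shows that $z$ is smooth with computable derivatives, and that $z\to\zeta(a_0-b_0)$ in $C^1$ and stays bounded in $C^2$ as $\kappa\to0$. For small $\kappa$, the load $f$ is therefore smooth, computable and positive. Moreover $z'\ge2L$ on $S_1$, so
$$\partial_su_t\ge\kappa L/2\ \text{ on }S_1,\qquad\partial_su_t\le-\kappa L/2\ \text{ on }S_2.\tag{3.6}$$
For $t\in S_1$, equation (3.5) says that $u_t(t)^2-u_t(t+\frac14)^2=2\kappa\psi'(t)$. Hence, by (2.1),
$$\frac{d}{dt}\Phi(g_t)=-2\pi\kappa^2\psi'(t).\tag{3.7}$$

*Step 3: every maximizer is some $g_t$.* Let $g=\frac12+\kappa\chi_E$ be a maximizer and $u=u_g$. By (2.1), $g$ minimizes $\int g'u^2$ over $g'\in\mathcal R$. Thus, with $U=(u-1)/\kappa$, there is $c$ such that $\{U<c\}\subset E\subset\{U\le c\}$ up to null sets.

Since $0\le v-u\le\kappa/2$, we have $|U-w_0|\le2$ for $s\le\frac12$, and $U\le-L/8$ for $s\ge\frac12$. If $c\ge L/16$, then $D\setminus E\subset\{\epsilon<s<\frac14\}$. If $c\le-L/16$, then $D\setminus E\supset\{4\epsilon<s<\frac9{32}\}$. Both contradict $|D\setminus E|=\pi/4$, so $|c|<L/16$. Consequently $E$ contains $\{s<\epsilon\}\cup\{s>\frac12\}$ and avoids $\{4\epsilon<s<\frac18\}$.

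Define $t\in S_1$ by $|E\cap\{s<\frac18\}|=\pi t$. Then $\chi_E-\chi_{E_t}=\xi_1+\xi_2$, where $\xi_i$ has mean zero and is supported in $\{s\in S_i\}$. With $t_1=t$, $t_2=t+\frac14$ and $c_i=u_t(t_i)$, put
$$X=\sum_i\int|\xi_i||u_t-c_i|,\qquad Y=\sum_i\int|\xi_i||s-t_i| .$$
By (3.6), $\xi_i(u_t-c_i)\ge0$ and $X\ge\kappa LY/2$. Apply (2.1) at $g_t$, writing $\xi_iu_t=c_i\xi_i+\xi_i(u_t-c_i)$. In the quadratic term, estimate the first summand by Lemma 3.4 and the second by its $L^2$ norm. With an absolute constant $C$,
$$0\le\Phi(g)-\Phi(g_t)\le-\kappa X+C\kappa^2(X+Y)\le-\kappa X\big(1-C\kappa-2C/L\big).$$
For large $L$ and small $\kappa$, this forces $E=E_t$.

By (3.7), $t$ is a zero of $\psi$, so it is not computable. Finally, $\int g_t|x|^2dx$ is a non-constant affine function of $t$ with computable coefficients. ∎

## 4 The minimization problem

### 4.1 An algorithm in polynomial space

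**Theorem 4.1.** *Let $(D,f)$ be polynomial-time data. Given a stock, $k$ in unary, and a dyadic point $x\in D$, the following can be computed in polynomial space:*

1. *the numbers $\inf_{\mathcal R}\Phi$ and $\hat u(x)$, within $2^{-k}$;*
2. *the value at $x$ of a step function $g_k$, depending only on the stock and $k$, with $\|g_k-\hat g\|_1\le2^{-k}$.*

*Proof.* Take $\eta$ exponentially small. Encode a grid function by bits $z_{i1}\ge z_{i2}\ge\cdots$, so that $u_i=\eta^2\sum_lz_{il}$ and $u_i^2=\eta^4\sum_l(2l-1)z_{il}$. By (2.3),
$$J_+(\bar u)=\eta^4\sum_l(2l-1)\,\mu\Big(\eta^N\sum_iz_{il}\Big).$$
For integers $0\le p\le|X|$, concavity gives $\mu(\eta^Np)=\sum_{j=1}^{|X|}\lambda_j\min(p,j)$, where the $\lambda_j\ge0$ are finite differences of $\mu$. Also $\min(p,j)=\min_{y\in\{0,1\}}(jy+p-py)$. Introduce a bit $y$ for each pair $(l,j)$. Enforce monotonicity in $l$ by penalties $z_{i,l+1}(1-z_{il})$ with a sufficiently large exponential weight.

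The result is a quadratic polynomial in bits, in which every product of two bits has a non-positive coefficient. Round the coefficients, keeping their signs, with total error at most $\eta$. After scaling, we must minimize
$$\Pi(z)=\sum_pa_pz_p-\sum_{p\le p'}b_{pp'}z_pz_{p'} .$$
The coefficients are non-negative integers, each computable in polynomial space. Their number and their size are at most exponential.

Form a bipartite graph with $b_{pp'}$ copies of each pair on the left and $a_p$ copies of each index on the right. Join every copy of a pair to all copies of its members. The largest excess of a set of left vertices over its neighbourhood is $-\min\Pi$. By the deficiency form of Hall's theorem, a maximum matching has size $\sum b_{pp'}+\min\Pi$.

Apply Lemma 2.1(2), recomputing entries of the graph whenever they are needed. This gives $\min\Pi$ in polynomial space. Since $\Pi$ is submodular, it has a least minimizer. In that minimizer, $z_p=1$ exactly when imposing $z_p=0$ raises the minimum. So each of its bits is computable in polynomial space too. Lemma 2.2 now gives (1): as $\hat u$ is Lipschitz, its point values are approximated by averages of $\tilde u$ over small cubes.

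For (2), put $\rho=\hat g\hat u=f+\Delta\hat u$. Since $\hat g$ maximizes $\int g\hat u^2$, outside a null set $\hat u(x)>\hat u(x')$ implies $\rho(x)\ge\rho(x')$. Write $\delta_y\phi=\phi(\cdot+y)-\phi$. Almost everywhere on $\{\delta_y\hat u=0\}$, we have $\delta_y\rho=\delta_yf$. Kato's inequality $\Delta|w|\ge\operatorname{sgn}(w)\Delta w$ thus gives, in distributions,
$$|\delta_y\rho|\le|\delta_yf|+\Delta|\delta_y\hat u| .$$
Let $D_d$ consist of the points of $D$ at distance more than $d$ from $\partial D$. Testing with a cut-off gives, for $|y|<d/4$,
$$\|\delta_y\rho\|_{L^1(D_d)}\le C\sup|\delta_yf|+C|y|d^{-2}.$$

This bounds the $L^1(D_d)$ error of a mollification $\rho*\phi=f*\phi+\hat u*\Delta\phi$, which is computable in polynomial space by (1). Comparison with the design $g\equiv1$ and Hopf's lemma give $\hat u\ge cd$ on $D_d$. Choose $d$ exponentially small, and then the radius of $\phi$ exponentially smaller. Sampling $(\rho*\phi)/\hat u$ on a fine grid in $D_d$, and extending by zero, gives $g_k$. ∎

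### 4.2 Shape optimization

A *network* is a rooted binary tree with a resistance $r_w>0$ on the edge above each vertex $w$, including the root, and a *bias* $b_i$ at each leaf. Given currents $m_i$ at the leaves, let $m(w)$ be their sum below $w$. Put
$$Q(m)=\sum_wr_wm(w)^2+2\sum_ib_im_i,\qquad\mathcal E(I)=\min\Big\{Q(m):m_i\ge0,\ \sum m_i=I\Big\}.$$

**Lemma 4.2.** *There are a constant $C$ and networks $T_n$ with the following properties.*

1. *The depth is at most $Cn$, the resistances lie in $[\frac13,1]$, and the biases lie in $[0,2^{Cn}]$. The leftmost leaf has bias $0$. The data along a given path are rational and computable in time polynomial in $n$.*
2. *The function $\mathcal E'$ is $Cn$-Lipschitz on $(0,\infty)$.*
3. *From a quantified Boolean formula $\varphi$ of length $n$, one can compute in polynomial time rationals $I_\varphi\in[1,2^{Cn}]$ and $V_\varphi$. The number $\frac12\mathcal E'(I_\varphi)-V_\varphi$ is at least $2^{-Cn}$ if $\varphi$ is true, and at most $-2^{-Cn}$ otherwise.*

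The proof is given in Section 6.

**Theorem 4.3.** *On the unit disc there is a positive polynomial-time load $f\in C^\infty(\overline D)$, satisfying A1, for which $\mathrm{MIN}(f)$ is PSPACE-complete. Hardness already holds for evaluating $\Psi(\gamma)=\min_{|E|=\gamma}\Phi(\chi_E)$, with $\gamma/\pi$ given in binary.*

*Proof. Step 1: the load.* Let $\zeta(x_1)$ be a standard cut-off, equal to $1$ near $0$, whose support and whose quantities $x_1\zeta'$, $x_1^2\zeta''$ are all small. A slowly varying function of $\log|x_1|$ will do. Put
$$p=1+\zeta\frac{x_1^2}{1-x_1^2},\qquad v_\circ=(1-|x|^2)\,p(x_1).$$
Then $-\Delta v_\circ=4p+4x_1p'-(1-|x|^2)p''\ge\frac32$. Also $1-v_\circ\ge x_2^2$ in $D$, and $1-v_\circ=x_2^2/(1-x_1^2)$ near the origin.

For each $n$, let $\epsilon=2^{-n^2}$, $\rho=\epsilon^3$, $\ell=2^{-n^5}$, $\tau=2^{-n^6}$ and $\Lambda=\frac1{2\pi}\log\frac1\rho$. Let $d(w)$ be the total resistance from the input of $T_n$ to $w$. To a leaf $i$, assign the interval $S_i$ of length $4\ell\rho^{d(i)}$ with centre $\ell\sum\rho^{d(w)}$. The sum runs over the ancestors at which the path to $i$ turns right. If $i\wedge j$ is the last common ancestor of distinct leaves, then
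$$|t-t'|=\ell\rho^{d(i\wedge j)}(1+O(\epsilon))\qquad(t\in S_i,\ t'\in S_j).\tag{4.1}$$
The leftmost interval is centred at $0$. For large $n$, it contains all intervals belonging to larger indices.

Let $W_n(x_1)$ equal $2b_i$ on $S_i$ and $1/\epsilon$ outside the concentric intervals $(1+\epsilon)S_i$, with standard monotone transitions. It can be evaluated by descending the tree. Remark 2.1 applies to $q=\sum_{n\ge n_0}\tau_n\Lambda_nW_n$. Set $v=v_\circ\sqrt{1-q}$ and $f=-\Delta v$. For large $n_0$ we have $f\ge1\ge v$, which is A1. Moreover,
$$1-v^2\ge\tau\Lambda W_n+\tfrac12x_2^2\ \text{ in }D,\qquad 1-v^2\le2\tau\Lambda b_i+\tau\epsilon+3x_2^2\ \text{ if }x_1\in S_i .\tag{4.2}$$

*Step 2: the energy.* Let $\gamma=\tau I$, where $1\le I\le2^{O(n)}$. The value $\Psi(\gamma)$ is also the minimum of $\Phi$ over all $0\le g\le1$ with $\int g=\gamma$. For these designs put
$$\mathcal F(g)=\int g(1-v^2)+\langle g,Gg\rangle .$$
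By (2.1) and $R_g=G-GgR_g$,
$$(1-2\|Gg\|_\infty)\,\mathcal F(g)\le\Phi(g)-\Phi(0)+\gamma\le\mathcal F(g),\qquad\|Gg\|_\infty\le C\gamma^{1/2}.\tag{4.3}$$
We claim that
$$\min\mathcal F=\tau^2\Big(\frac{I^2}{2\pi}\log\frac1\ell+\Lambda\mathcal E(I)+O(\epsilon2^{O(n)})\Big).\tag{4.4}$$
We use $\sum_{i,j}d(i\wedge j)m_im_j=\sum_wr_wm(w)^2$ and some classical facts [21]. The least logarithmic energy of a probability measure on a compact set is $\log(1/\text{capacity})$. An ellipse with semi-axes $a,b$ has capacity $(a+b)/2$. For a segment, the minimizing measure is the arcsine law.

For the upper bound, let $m$ attain $\mathcal E(I)$. Place mass $\tau m_i$ on $(1-\epsilon)S_i\times\{0\}$ according to the arcsine law, and average over discs of radius $\tau^{3/5}$. The resulting density is at most $C\tau^{1/10}I\max_i|S_i|^{-1/2}\le1$. Averaging does not increase logarithmic energy, by superharmonicity. The upper bound follows from (2.2), (4.1) and (4.2).

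For the lower bound, let $g$ minimize $\mathcal F$. By the upper bound and (4.2), all but $\tau\epsilon2^{O(n)}$ of its mass lies in the rectangles $(1+\epsilon)S_i\times[-\tau^{1/4},\tau^{1/4}]$. Discard the rest, which can only lower $\mathcal F$. Let $\tau m_i$ be the masses that remain.

Each rectangle lies in an ellipse with semi-axes $(\frac12+\epsilon)|S_i|$ and $\epsilon|S_i|$. Its capacity is therefore at most $(1+4\epsilon)\ell\rho^{d(i)}$. This bounds the diagonal terms of $\langle g,Gg\rangle$ from below. Estimate the other terms by (4.1), and the potential term by (4.2). Finally, adding the missing mass to one leaf changes $Q(m)$ by at most $\epsilon2^{O(n)}$. This proves (4.4).

*Step 3: the reduction.* By (4.3) and (4.4), two values of $\Psi$ determine $\mathcal E(I_\varphi+2^{-C'n})-\mathcal E(I_\varphi)$ within $2^{-n^2+O(n)}$. The unknown constant $\Phi(0)$ cancels. Since $\Psi$ is Lipschitz by (2.1), the arguments may be rounded to dyadic multiples of $\pi$. For a sufficiently large constant $C'$, Lemma 4.2 shows that this difference decides $\varphi$. The upper bound is Theorem 4.1. ∎

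## 5 Proof of Lemma 3.1

Call rows and columns *wires*. Within a wire, neighbouring dipoles have $c=-\log(1/\delta)+O(1)$, and other pairs have $|c|\le C|t-t'|^{-2}$.

Now let $e$ belong to a wire, and let $e'$ lie outside that wire. Their poles are at least $\frac12$ apart. If their centres are at distance $R$, then $|c(e,e')|\le C(1+R)^{-2}$. Moving $e$ by one step changes $c$ by at most $C(1+R)^{-3}$. Pairing consecutive terms gives, for any run $S$ of consecutive dipoles $e_t$ of the wire,
$$\Big|\sum_{t\in S}(-1)^tc(e_t,e')\Big|\le C\big(1+\operatorname{dist}(e',S)\big)^{-2}.\tag{5.1}$$

Let $\sigma$ maximize $H_A$.

*Rows alternate.* If a row does not alternate, reverse all signs in one of its maximal alternating runs. At least one equal neighbouring pair becomes unequal, and no unequal pair becomes equal. This gains at least $2\log(1/\delta)-C$.

The other pairs within the row lose at most $C\log(KM)$. By (5.1), the other rows lose at most $CK^2/M$. Each of the $K$ columns loses at most $C/K$, and all links together lose at most $C$. The gain has order $n^2$ and the loss is $O(n)$, a contradiction. So $\sigma_{e_t}=(-1)^tx_i$ on row $i$, with $x_i=\pm1$.

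*Crossings cancel.* The part $|t-jM|\le M$ of an alternating row is odd under reflection in the line of column $j$. Its potential vanishes on that line. Applying (5.1) to the two remaining runs, we find that the interaction of an alternating row with any column dipole is $O(M^{-2})$.

*Columns alternate.* Reversing a maximal alternating run in a non-alternating column gains at least $K^{-2}(2\log(1/\delta)-Cn)$ within that column. The rows and the other columns lose $O(K/M)$. The links on this column lose $O(K^{-2})$, and the other links lose less. This is again a contradiction. So $\sigma_{e_t}=(-1)^ty_j$ on column $j$.

*Evaluation.* Suppose that all wires alternate, with arbitrary signs $x_i,y_j$. Their internal energies add up to a number $H_n$ independent of these signs and of $A$. The interactions between different wires total $O(K^3/M)=O(K^{-4})$.

At most one link at each crossing has non-zero amplitude. The interactions between links total $O(K^{-4})$. By (5.1), so do their interactions with all wire dipoles, apart from the $2M+1$ nearest dipoles of their own row and of their own column.

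Let $\lambda_n$ be the sum of $(-1)^tc(e_t,e')$ over these nearest row dipoles, where $e'$ is a link. By symmetry, and since $M$ is even, it is the same for all links. The corresponding column sum is $\varsigma\lambda_n$. So an active link at $(i,j)$ contributes $\pm\lambda_nK^{-2}(x_i+K^{-1}A_{ij}y_j)$, with a sign that we are free to choose.

As $n\to\infty$,
$$\lambda_n\longrightarrow2\sum_{t\ge1}(-1)^{t-1}\log\frac{4t^2+1}{4(t-1)^2+1}\ \ge\ 2\log\frac{25}{17}>\frac12,$$
because the terms of this alternating series decrease. The better sign for the link thus gives $\lambda_nK^{-2}(1+K^{-1}A_{ij}x_iy_j)$. Summing over the links and maximizing over $x,y$ proves the lemma. ∎

## 6 Proof of Lemma 4.2

We temporarily allow *free* leaves, whose currents may have either sign. The other leaves are called *diodes*.

The optimality conditions for the strictly convex function $Q$ are Kirchhoff's laws. The input voltage is $V=\frac12\mathcal E'(I)$, and the voltage drops by $r_wm(w)$ along each edge. It equals $b_i$ at free leaves and conducting diodes, and is at most $b_i$ at the other diodes. We call the increasing, piecewise affine relation between $V$ and $I$ the *law* of the network. Its slope $dV/dI$ is at most the resistance of a path to a conducting leaf, which will give property (2). To *join* two networks is to attach them to a new root.

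*Step 1: one formula.* Consider a complete binary formula $\varphi$ of depth $k$, with constants at its leaves and arbitrary binary gates. Denote its value by $[\varphi]$, and put $\eta_k=36^{-k}$. We build a network $T(\varphi)$ whose law satisfies
$$V=I+\eta_k[\varphi]\qquad\text{for }|I|\le\eta_k.\tag{6.1}$$
For $k=0$, take a free leaf with resistance $1$ and bias $[\varphi]$.

Let $\varphi=F(X,Y)$ have depth $k+1$. Put $X^1=X$, and obtain $X^0$ by negating the top gate or constant of $X$. Do the same for $Y$. For $i,j\in\{0,1\}$:

- join $T(X^i)$ and $T(Y^j)$ to form $P_{ij}$;
- join $P_{ij}$ and a diode of resistance $\frac13$ and bias $\eta_k(6+F(i,j))/10$ to form $U_{ij}$;
- join $U_{i0}$ and $U_{i1}$ to form $U_i$.

These new roots have resistance $\frac12$. Finally, join $U_0$ and $U_1$ with resistance $\frac49$.

Work in units of $\eta_k$. Suppose provisionally that the eight subnetworks receive voltages in $[0,1]$, where (6.1) applies. Suppose also that, of the four new diodes, only the one with index $([X],[Y])$ conducts. Let $\theta\in\{0.6,0.7\}$ be its bias.

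The laws of the $P_{ij}$ are then $V=I+e$. Here $e=1$ for the selected index, $e=\frac12$ for its sibling, and $e=\frac12,0$ for the other two. The networks $U_i$ have the laws $V=I+\frac13+\frac\theta2$ and $V=\frac54I+\frac14$. The whole network has the law
$$V=I+\frac8{27}+\frac{5\theta}{18}=I+\frac{25}{54}+\frac{[\varphi]}{36}.$$

We check the provisional assumptions for $|I|\le\frac1{36}$. The voltages at the roots of the selected $U_{ij}$ and of its sibling are, respectively,
$$\frac{22}{81}+\frac{17\theta}{27}+\frac{5I}{54}\in(\theta,1),\qquad\frac{61}{162}+\frac{7\theta}{27}+\frac{5I}{27}\in(0,0.6).$$
The other two such voltages are averages of $0$, $\frac12$ and $V-\frac49I\in(0,0.6)$. So exactly the stated diode conducts, and all eight subnetworks receive voltages in $[0,1]$. Subtracting $\frac{25}{54}\eta_k$ from every bias gives (6.1) at depth $k+1$. All biases remain in $[-2,2]$.

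*Step 2: large voltages.* Make all diodes of $T(\varphi)$ free, or delete them all. In either linear network, the voltage at each internal vertex is an average of $V$ and the biases. The weight of $V$ decreases by a factor of at most $7$ per level. Hence these two linear networks give the true law for $V\ge\Theta$ and $V\le-\Theta$, respectively, where $\Theta=4\cdot7^{4k}$.

In each of the two laws, leaves of the same kind and depth have equal weight. Below the top gate, subformulas occur in complementary pairs. So these two laws depend only on $k$ and the top gate. The series and parallel rules compute them in time polynomial in $k$.

*Step 3: all formulas.* Unfold each quantified formula of length $n$ into an AND–OR formula of depth $k=n+1$. Use dummy quantifiers so that the top gate is always AND, and treat ill-formed strings as false. Each gate and each leaf is computable from its address in polynomial time. We obtain $2^n$ networks with the same known laws for $|V|\ge\Theta$.

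Group them in pairs. In each pair, subtract $\Theta$ from the biases of the first, add $\Theta$ to those of the second, and join them with resistance $1$. While one member has unshifted voltage in $[-\Theta,\Theta]$, the other follows a known affine law. That part of the first member's law is therefore carried into the new law by a known affine map of the $(V,I)$-plane, with linear part
$$\begin{pmatrix}1+c&1\\c&1\end{pmatrix},\qquad0<c\le3 .$$
The new networks again share two known laws, now for $|V|\ge26\Theta$. Indeed, every network here satisfies $|I|\le3(|V|+\max|b_i|)$. Repeat this construction $n$ times, multiplying $\Theta$ by $26$ each time. Then join a free leaf of resistance $1$ on the left, which is one more map of the same kind.

For each $\varphi$, the composite affine map is computable in polynomial time. Its linear part has determinant $1$ and positive entries of size $2^{O(n)}$. Let $(c_1,c_2)$ be its second row, and let $(V_\varphi,I_\varphi)$ be the image of $(\eta_k/2,0)$.

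The line $c_1(V-\eta_k/2)+c_2I=0$ meets the line (6.1) within its range of validity. At the current $I_\varphi$, the final network therefore has voltage
$$V_\varphi+\frac{\eta_k\,([\varphi]-\frac12)}{c_1+c_2}.$$
This gives the gap required in property (3).

*Step 4: removing free leaves.* For $|I|\le\max_\varphi|I_\varphi|+1$, coercivity of $Q$ bounds all optimal currents by some power of two $B=2^{O(n)}$. Let $\bar m_i=0$ at diodes and $\bar m_i=2B$ at free leaves. Replace each bias by
$$b_i-\sum_{w\text{ on the path to }i}r_w\bar m(w).$$
The new value of $Q$ at $\bar m+m$ differs by a constant from the old value at $m$. The shifted optimal currents are non-negative, so every leaf may now be declared a diode.

By taking $\bar m_i$ larger at the leftmost leaf, still of size $2^{O(n)}$, we make its bias the smallest. Subtract this bias from all biases. These operations shift $I_\varphi$ and $V_\varphi$ by known amounts. The numbers $\bar m(w)$ are explicit, because the shape of the tree does not depend on the formulas. All three properties follow. ∎

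## 7 Concluding remarks

It is observed in [6, Section 5] that max–max rearrangement problems admit fast ascent methods, whereas the min–max problem calls for heuristics. For global optimization the order of difficulty is reversed, unless PSPACE = NEXP. For the designs, the reversal is unconditional: Theorem 4.1 computes the minimizer, while in Theorem 3.5 no maximizer is computable. Theorem 3.2 also shows that, unless EXP = NEXP, no method finds the largest energy within $\varepsilon$ in time polynomial in $1/\varepsilon$, the circuit size and the number of parts of the stock.

Our lower bounds concern specially constructed loads, which are smooth but not analytic. Theorem 3.2 uses exponentially many materials of exponentially small contrast. We do not know whether its conclusion persists for two materials on a fixed planar domain, or under A1.
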